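\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,framed,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\bH}{{\mathsf H}}
\newcommand{\bI}{{\mathsf I}}
\newcommand{\sC}{{\mathsf C}}
\newcommand{\bF}{{\mathbb F}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cM}{{\cal M}}

\begin{document}

\title{The Secrecy Capacity of Interactive Adversarial Wiretap Channels over Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an adversarial wiretap (AWTP) channel, an adversary reads a fraction $\rho_r$ of a codeword and adds errors to a fraction $\rho_w$. Over large alphabets the one-way secrecy capacity is $1-\rho_r-\rho_w$. We determine the capacity when the parties may interact, and the communication in both directions is counted and is under attack. In each round the adversary chooses new positions, and touches a fraction at most $\rho$ in total. For every block length, over large alphabets and with vanishing decoding error, the capacity $\sC$ is given by
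\[
\frac1{\sC}=\frac1{1-\rho_w}+\frac1{1-\rho}-\frac1{1-\rho+\rho_r}
\]
if $\rho<1$ and $\rho_w+\min(\rho_r,\rho_w)<1$, and is zero otherwise. Explicit protocols achieve it with perfect secrecy.

When $\rho_r+\rho_w<1$, we show that the number of rounds needed to reach capacity is one, four, or unbounded, and we identify the three cases. The proof for the last case uses the Zhang--Yeung non-Shannon inequality. We also obtain the exact rate of secure message transmission with vanishing error for every number of rounds, both against a mobile adversary and, for fixed and equal wire alphabets, against a static one.
\end{abstract}

\section{Introduction}

Wyner \cite{W75} showed that no key is needed to hide a message from a computationally unbounded eavesdropper whose view of the transmission is sufficiently poor. In the wiretap II model \cite{OW84} the eavesdropper decides which symbols she sees. Wang and Safavi-Naini \cite{WS13} made her active. In their \emph{adversarial wiretap (AWTP) channel}, Eve adaptively reads a fraction $\rho_r$ of the codeword and adds errors to a fraction $\rho_w$. They proved that the secrecy capacity over large alphabets is $1-\rho_r-\rho_w$, related the model to secure message transmission (SMT), and asked what changes when Alice and Bob interact.

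Interaction can help when reading and writing draw on a common budget. By tampering with a symbol, Eve reveals where part of that budget was spent. For the \emph{restricted} channel, in which she reads and writes the same fraction $\rho$, the same authors later raised the rate from $1-2\rho$ to $(1-\rho)^2$ and proved the upper bound $1-\rho$ \cite{WS17}. To our knowledge the capacity has remained open, even in this case. In this paper we find it for all parameters.

\subsection{Our Results}

\subsubsection{Interactive AWTP Channel}
Alice and Bob take turns sending words of length $N$. In each round Eve reads at most $\rho_rN$ components and writes to at most $\rho_wN$. The union of the two sets has size at most $\rho N$, where $\max(\rho_r,\rho_w)\le\rho\le\min(1,\rho_r+\rho_w)$. She is \emph{mobile}: the sets may change from round to round. The parties have no shared key and no other channel. The rate is the message length divided by the total length of all rounds. Our results hold for every $N$, in the limit of long messages, large alphabets and vanishing decoding error.

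\subsubsection{Secrecy Capacity}
Call the channel \emph{feasible} if $\rho<1$ and $\rho_w+\min(\rho_r,\rho_w)<1$. We prove (Theorem \ref{th_cap}) that a feasible channel has capacity
\begin{equation}\label{eq_cap}
R^*=\left(\frac1{1-\rho_w}+\frac1{1-\rho}-\frac1{1-\rho+\rho_r}\right)^{-1},
\end{equation}
and that all other channels have capacity zero. The protocols have perfect secrecy, and the upper bound needs only vanishing leakage.

If $\rho=\rho_r+\rho_w$ then $R^*=1-\rho_r-\rho_w$, so interaction gains nothing. On every other feasible channel, $R^*$ lies strictly between $1-\rho_r-\rho_w$ and $1-\rho$. For the restricted channel with $\rho<1/2$ it equals $(1-\rho)/(1+\rho)$.

\subsubsection{Number of Rounds}
Suppose $\rho_r+\rho_w<1$. We show (Theorem \ref{th_rounds}) that two and three rounds give the same capacity, $(1-\rho_w)(1-\rho)/(1-\rho+\rho_r)$. The least number of rounds that gives $R^*$ is
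\begin{itemize}
\item one, if $\rho=\rho_r+\rho_w$;
\item four, if $\rho=\rho_r$ and $\rho_w>0$;
\item unbounded, if $\rho_r<\rho<\rho_r+\rho_w$.
\end{itemize}
For a fixed channel of the last kind, $\Theta(\log(1/\xi))$ rounds are necessary and sufficient to come within $\xi$ of capacity. The obstacle is that Alice can learn which components were damaged, but not which of those Eve has also read. We turn this into a bound using the Zhang--Yeung inequality \cite{ZY98}.

\subsubsection{Relations with SMT}
The restricted channel is the SMT setting with $N$ wires, of which $t=\rho N$ are corrupted. For $0<\rho<1/2$ we obtain the optimal rate for every number of rounds (Section \ref{sec_smt}). Against a mobile adversary it is
\[
1-2\rho\ \ (\text{one round}),\qquad (1-\rho)^2\ \ (\text{two or three}),\qquad \frac{1-\rho}{1+\rho}\ \ (\text{four or more}).
\]
Against a static adversary, with a fixed alphabet for each round, it is
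\[
1-\rho-\frac{\rho}{n}\ \ (2n-1\text{ rounds}),\qquad \frac{n(1-\rho)^2}{n(1-\rho)+\rho}\ \ (2n\text{ rounds}).
\]
This closes the gap between $(1-\rho)^2$ and $1-\rho$ for both kinds of adversary.

\subsection{Related Work}

Earlier work on interaction often gives the parties an extra resource. With an authenticated public channel whose use is not counted, the AWTP rate is $1-\rho$ \cite{WS14}. Zhang \emph{et al.} \cite{ZKBJS15} study limited-view adversaries in multipath networks with passive feedback. Key agreement over two-way AWTP channels is studied in \cite{SW16}. In our model every reply travels over the attacked channel and counts against the rate.

The closest work in technique is that of Czap, Prabhakaran, Fragouli and Diggavi \cite{CPFD15}. They found the secret message capacity of a memoryless erasure channel with a passive eavesdropper and free, reliable acknowledgments. Their formula has the form (\ref{eq_cap}), with reception probabilities in place of our fractions. Two ideas that we use are theirs: encrypting with an expanded short key and retransmitting lost symbols uncoded, and proving the converse by balancing the key produced against the key consumed. We add a converse for two-way protocols at a fixed block length, perfect secrecy against an adaptive adversary who also attacks the acknowledgments, and the results for a limited number of rounds.

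SMT was introduced by Dolev \emph{et al.} \cite{DDWY93}, whose protocols already discard wires that are found to be faulty. The version with a small error probability is due to Franklin and Wright \cite{FW00}, and Patra \emph{et al.} \cite{PCSR10} study its communication up to constant factors. The constants have been studied for two-round protocols with zero error and $N=2t+1$ \cite{SZ16,RY23}, which is a different regime from ours. Mobile adversaries in SMT appear in \cite{SRR07}. To detect tampering we combine the information checking of Rabin and Ben-Or \cite{RB89} with the algebraic manipulation detection code of Cramer \emph{et al.} \cite{CDFPW08}.

\subsection{Discussion and Future Work}

Our alphabets grow with the message, and we make no claim about fixed alphabets. For the one-way binary channel see \cite{CW16}. When $\rho_r<\rho<\rho_r+\rho_w$, we bound the gap to capacity from both sides but do not find the exact rate for four or more rounds. When $\rho_r+\rho_w\ge1$, we find the capacity but not the exact rates for small numbers of rounds.

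\vspace{1.5mm}\noindent\emph{Organization:}
Section \ref{sec_pre} collects tools and Section \ref{sec_model} defines the model. Section \ref{sec_bound} proves the upper bounds and Section \ref{sec_con} gives the protocols. Section \ref{sec_smt} treats SMT, and Section \ref{sec_end} concludes.

\section{Preliminaries}\label{sec_pre}

We write $\bH$ for entropy and $\bI$ for mutual information. Logarithms are in base two, $[N]=\{1,\dots,N\}$, and $X_S$ is the restriction of a word $X$ to $S\subseteq[N]$.

\subsubsection{Entropy Inequalities}
The first part of the next lemma is due to Han \cite{H78}.

\begin{lemma}\label{le_han}
Let $X$ be a random word of length $N$ and $T$ a random variable. Let $\phi(u)$ be the average of $\bH(X_S|T)$ over the sets $S$ of size $u$, and let $1\le s\le N$.
\begin{enumerate}
\item[(a)] The function $\phi$ is concave and $\phi(0)=0$. In particular $\phi(u)\ge\frac us\phi(s)$ for $u\le s$.
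\item[(b)] If $\phi(u_0)-\frac{u_0}s\phi(s)\le\eta$ for some $0<u_0<s$, then $|\phi(u)-\phi(u-1)-\phi(s)/s|\le s\eta$ for all $1\le u\le s$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The increment $\phi(u+1)-\phi(u)$ is the average entropy of one component given $T$ and $u$ other components. It does not increase with $u$, which gives (a). The function $g(u)=\phi(u)-\frac us\phi(s)$ is concave and vanishes at $0$ and $s$. Hence $0\le g(u)\le s\,g(u_0)$ for $0\le u\le s$, which gives (b).
\end{IEEEproof}

\begin{lemma}[Zhang and Yeung \cite{ZY98}]\label{le_zy}
Any four finite random variables $U,U',T,F$ satisfy
\[
2\,\bI(T;F)\le \bI(U;U')+\bI(U;TF)+3\,\bI(T;F|U)+\bI(T;F|U').
\]
\end{lemma}
By averaging, the inequality still holds when all terms are conditioned on a fifth variable.

\subsubsection{Linear Encodings}
If $q\ge a+b$, there is an $a\times b$ \emph{Cauchy matrix} over $\bF_q$. All its square submatrices are invertible.

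Fix $N$ distinct points of $\bF_q$. A \emph{column of dimension $d$} is the vector of values at these points of a polynomial of degree less than $d$. Any $d$ entries determine the polynomial. If the $b$ lowest coefficients are jointly uniform and independent of the rest, then any $b$ entries are jointly uniform.

\section{Model and Definitions}\label{sec_model}

Fix integers $N$, $r=\rho_rN$, $w=\rho_wN$ and $t=\rho N$ with $\max(r,w)\le t\le\min(N,r+w)$.

\begin{definition}
A \emph{$k$-round protocol} has a message set $\cM$ and finite abelian groups $\Sigma_1,\dots,\Sigma_k$, fixed in advance. Alice holds the message, and Alice and Bob have independent private coins. They speak alternately, and Alice speaks last. In round $i$ the speaker computes a word $X_i\in\Sigma_i^N$ from his or her view, and Eve acts as follows.
\begin{itemize}
\item {\bf Reading:} she adaptively reads the components in a set $R_i$, with $|R_i|\le r$.
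\item {\bf Writing:} she adds an error supported on a set $W_i$, with $|W_i|\le w$ and $|R_i\cup W_i|\le t$.
\end{itemize}
Her choices may depend on all that she has seen. After round $k$, Bob outputs a message. The \emph{rate} is $\log|\cM|/(N\sum_i\log|\Sigma_i|)$.
\end{definition}

A round with $|\Sigma_i|=1$ is empty, so extra rounds never hurt. The channel is \emph{restricted} if $r=w=t$.

\begin{definition}
An \emph{$(\epsilon,\delta)$-protocol} satisfies the following against every Eve.
\begin{itemize}
\item {\bf Secrecy:} her views for any two messages are at statistical distance at most $\epsilon$.
\item {\bf Reliability:} for every message, Bob errs with probability at most $\delta$.
\end{itemize}
The \emph{secrecy capacity} $\sC$ is the supremum of the limiting rates of sequences of $(\epsilon,\delta)$-protocols with $\epsilon,\delta\to0$ and $|\cM|\to\infty$. It is zero if there is no such sequence. Allowing only $k$-round protocols defines $\sC_k$. Secrecy is \emph{perfect} if $\epsilon=0$.
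\end{definition}

Throughout we use
\[
v=N-w,\qquad c=N-t,\qquad s=c+r .
\]
When Eve uses her full budget, $v$ components reach the receiver, $c$ reach the receiver only, and $s$ reach the receiver or Eve. Note that $c\le v\le s$. The channel is feasible if and only if $c\ge1$ and $\min(r,w)<v$, and then $1/R^*=N(1/v+1/c-1/s)$. The condition $\rho_r+\rho_w<1$ reads $r<v$.

\section{Bounds on the Rate of Interactive Protocols}\label{sec_bound}

The main bounds come from the following strategy.
\begin{enumerate}
\item Independently for each round $i$, Eve picks $(R_i,W_i)$ uniformly among the pairs with $|R_i|=r$, $|W_i|=w$ and $|R_i\cup W_i|=t$.
\item In round $i$ she reads $R_i$ and adds a uniformly random error on $W_i$.
\end{enumerate}

\begin{theorem}\label{th_upper}
A channel that is not feasible has $\sC=0$. For a feasible channel:
\begin{enumerate}
\item[(i)] $\sC\le R^*$.
\item[(ii)] If $r<v$, then $\sC_1\le (v-r)/N$ and $\sC_3\le vc/(Ns)$.
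\item[(iii)] If $r<t<r+w$, then $1/\sC_k\ge 1/R^*+\gamma\,(2N)^{-\lceil k/2\rceil}$ for every $k$, where $\gamma>0$ depends only on $N$.
\end{enumerate}
\end{theorem}

We first prove three lemmas. Fix a $k$-round $(\epsilon,\delta)$-protocol and a uniform message $M$, and put
\[
\ell=\log|\cM|,\qquad x_i=\log|\Sigma_i|,\qquad L=\sum_i x_i,\qquad \Delta=(\epsilon+\delta)\ell+2 .
\]
The rate is $\ell/(NL)$, and $\Delta/\ell\to0$ along the sequences that define capacity. Let $\cA$ be the set of Alice's rounds and $\cB$ the set of Bob's. With $V_i=[N]\setminus W_i$, define
\[
Z_i=X_{i,R_i},\qquad
Y_i=\begin{cases}X_{i,V_i}& i\in\cA,\\ X_{i,V_i\cup R_i}& i\in\cB,\end{cases}
\qquad B_i=(Y_1,\dots,Y_i),\qquad E_i=(Z_1,\dots,Z_i).
\]

\begin{lemma}\label{le_basic}
Let Eve carry out step 2 with any fixed sequence of pairs within her budget. Then
\begin{gather}
\bI(Y_iZ_i;\,ME_{i-1}|B_{i-1})=0\quad\text{for } i\in\cB,\label{eq_rect}\\
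\bH(M|B_k)\le\delta\ell+1,\qquad \bI(M;E_k)\le\epsilon\ell+1.\label{eq_fano}
\end{gather}
In particular $\bH(B_k|E_k)\ge\ell-\Delta$.
\end{lemma}

\begin{IEEEproof}
The symbols received on $W_i$ are fresh uniform symbols, so we count them among the receiver's coins. Let $\Omega_A$ consist of $M$ and Alice's coins, and let $\Omega_B$ be Bob's coins. Each $Y_i$ is a function of $B_{i-1}$ and one of $\Omega_A,\Omega_B$. Thus each event $B_i=b$ is a product event, and $\Omega_A,\Omega_B$ are independent given $B_i$.

The pair $(M,E_{i-1})$ is a function of $(\Omega_A,B_{i-1})$. For $i\in\cB$, the word $X_i$ is a function of $(\Omega_B,B_{i-1})$. This gives (\ref{eq_rect}). Bob's output is a function of $(\Omega_B,B_k)$, so Fano's inequality gives $\bH(M|B_k)=\bH(M|B_k\Omega_B)\le\delta\ell+1$.

By secrecy, $M$ can be coupled with a uniform $M'$, independent of $E_k$, so that $\Pr[M\ne M']\le\epsilon$. Then
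\[
\ell=\bH(M'|E_k)\le\bH(M|E_k)+\bH(M'|M)\le\bH(M|E_k)+\epsilon\ell+1 .
\]
Finally, $\bH(B_k|E_k)\ge\bH(M|E_k)-\bH(M|B_kE_k)\ge\ell-\Delta$.
\end{IEEEproof}

For the next two lemmas the channel is feasible. Every information quantity is computed for a fixed sequence of pairs and then averaged over step 1. For $i\in\cA$, define the following averages over sets $S$ of size $u$:
\begin{align*}
d_i(u)&=\bH(X_{i,S}|B_{i-1}E_{i-1}),& d'_i(u)&=\bH(X_{i,S}|E_{i-1}),\\
a_i(u)&=\bH(X_{i,S}|B_{i-1}E_{i-1}M),& a'_i(u)&=\bH(X_{i,S}|B_{i-1}M).
\end{align*}
Lemma \ref{le_han} applies to all four functions, and $d_i'\ge d_i$, $a_i'\ge a_i$. The pair $(R_i,W_i)$ has no influence on $X_i$ or on earlier rounds. So we may take for $S$ any of the uniformly distributed sets $R_i$, $V_i$ and $V_i\cup R_i$. Put
\[
\alpha_i=a'_i(v)-\tfrac vs\,a_i(s),\qquad \beta_i=d'_i(r)-\tfrac rs\,d_i(s),\qquad \mu_i=d_i(s)-a_i(s)\qquad(i\in\cA),
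\]
and for all $i$ put
\[
\theta_i=\bI(Y_iZ_i;B_{i-1}|E_{i-1}),\qquad h_i=\bH(M|B_iE_i).
\]
All these numbers are nonnegative. We have $h_0=\ell$ and $h_{i-1}-h_i=\mu_i$ for $i\in\cA$. By (\ref{eq_rect}), $h_{i-1}=h_i$ for $i\in\cB$. Hence $\sum_{\cA}\mu_i\le\ell$.

\begin{lemma}\label{le_main}
Let $\Lambda=\Delta+\sum_{i\in\cA}(\alpha_i+\beta_i)+\sum_{i\in\cB}\theta_i$. Then
\[
NL\ \ge\ \ell/R^*+\Lambda-3N\Delta .
\]
\end{lemma}

\begin{IEEEproof}
Expand $\bI(M;B_k)$ by the chain rule. Bob's rounds contribute nothing, by (\ref{eq_rect}). Therefore
\begin{equation}\label{eq_rel}
\ell-\Delta\le\sum_{i\in\cA}\big(vx_i-a'_i(v)\big).
\end{equation}
Next, $\bH(B_k|E_k)=\sum_i[\bH(Y_iZ_i|B_{i-1}E_{i-1})-\bH(Z_i|E_{i-1})]$. For $i\in\cA$ the summand is $d_i(s)-d'_i(r)$. For $i\in\cB$ it is $\bH(Y_i|Z_iE_{i-1})-\theta_i\le cx_i-\theta_i$. So Lemma \ref{le_basic} gives
\begin{equation}\label{eq_sec}
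\ell-\Delta\le\sum_{i\in\cA}\big(d_i(s)-d'_i(r)\big)+\sum_{i\in\cB}(cx_i-\theta_i).
\end{equation}
Divide (\ref{eq_rel}) by $v$ and (\ref{eq_sec}) by $c$, and add:
\begin{equation}\label{eq_master}
(\ell-\Delta)\Big(\frac1v+\frac1c\Big)\le L+\sum_{i\in\cA}\Gamma_i-\frac1c\sum_{i\in\cB}\theta_i,
\qquad \Gamma_i=\frac{d_i(s)-d'_i(r)}{c}-\frac{a'_i(v)}{v}.
\end{equation}
Since $s-r=c$, we have $\Gamma_i=\mu_i/s-\beta_i/c-\alpha_i/v$. The lemma follows from $\sum\mu_i\le\ell$ and $1\le c,v\le N$.
\end{IEEEproof}

A protocol of rate close to $R^*$ therefore has small $\Lambda$. The next lemma shows that in such a protocol $h_i$ falls by at most a constant factor in each round.

\begin{lemma}\label{le_slow}
Suppose $r<t<r+w$. There is a constant $K$, depending only on $N$, such that $h_{j-1}\le 2Nh_j+K\Lambda$ for every $j\in\cA$.
\end{lemma}

\begin{IEEEproof}
Constants in $O(\cdot)$ depend only on $N$. The assumptions give $0<r<s$ and $0<v<s<N$. By Lemma \ref{le_han}(a), every $i\in\cA$ satisfies
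\begin{equation}\label{eq_lift}
\theta_i=d'_i(s)-d_i(s)\le\tfrac sr\beta_i,\qquad
\bI(Y_iZ_i;E_{i-1}|B_{i-1}M)=a'_i(s)-a_i(s)\le\tfrac sv\alpha_i .
\end{equation}
By Lemma \ref{le_han}(b) and (\ref{eq_lift}), the first $s$ increments of $d_j$ and of $d'_j$ all equal $d_j(s)/s+O(\Lambda)$. Likewise the first $s$ increments of $a_j$ equal $a_j(s)/s+O(\Lambda)$.

The sets $R_j\cap W_j$ and $W_j\setminus R_j$ are nonempty. Choose $p$ uniformly from the first and $p'$ uniformly from the second, and include these choices in the averaging. Define
\[
U=X_{j,p},\quad U'=X_{j,p'},\quad J=(E_{j-1},X_{j,R_j\setminus\{p\}}),\quad T=(B_j,M),\quad F=(Y_i,Z_i)_{i>j}.
\]
Thus $(J,U)=E_j$. We estimate the terms of Lemma \ref{le_zy}, conditioned on $J$.

\emph{Round $j$.} Put $\nu=\bI(U;M|B_jJ)$. The estimates on the increments give
\begin{align}
\nu&=[d_j(s)-d_j(s-1)]-[a_j(s)-a_j(s-1)]=\mu_j/s+O(\Lambda),\label{eq_nu}\\
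\bI(U;B_j|J)&=[d'_j(r)-d'_j(r-1)]-[d_j(s)-d_j(s-1)]=O(\Lambda),\label{eq_ub}\\
\bI(U;U'|J)&=[d'_j(r)-d'_j(r-1)]-[d'_j(r+1)-d'_j(r)]=O(\Lambda).\label{eq_uu}
\end{align}

\emph{Later rounds.} Let $F_{<i}$ be the part of $F$ before round $i$. The tuple $(E_j,F_{<i})$ contains $E_{i-1}$, and together with $B_j$ it is $(B_{i-1},E_{i-1})$. The chain rule and (\ref{eq_lift}) give $\bI(B_j;F|E_j)\le\sum_{i>j}\theta_i=O(\Lambda)$. Since $\bI(M;F|B_jE_j)\le h_j$,
\begin{equation}\label{eq_tfu}
\bI(T;F|JU')=\bI(T;F|JU)\le h_j+O(\Lambda).
\end{equation}
For the equality, exchange the roles of $p$ and $p'$. This preserves the distribution of Eve's choices. It changes only what she reads in round $j$, so $J$, $T$ and $F$ are unchanged.

Similarly, $(T,J,F_{<i})$ contains $(B_{i-1},M)$, and together with $U$ it is $(B_{i-1},E_{i-1},M)$. By (\ref{eq_rect}) and (\ref{eq_lift}),
\[
\bI(U;F|TJ)\le\sum_{i>j}\bI(Y_iZ_i;E_{i-1}|B_{i-1}M)=O(\Lambda).
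\]
With (\ref{eq_ub}) this gives
\begin{equation}\label{eq_utf}
\bI(U;TF|J)=\bI(U;B_j|J)+\nu+\bI(U;F|TJ)=\nu+O(\Lambda).
\end{equation}
Finally, $(B_j,F)$ contains $B_k$. So by (\ref{eq_fano}),
\begin{equation}\label{eq_tf}
\bI(T;F|J)\ge\bI(M;F|B_jJ)\ge\bH(M|B_jJ)-\Delta=h_j+\nu-\Delta .
\end{equation}

Substituting (\ref{eq_uu})--(\ref{eq_tf}) in Lemma \ref{le_zy} gives $2(h_j+\nu)\le\nu+4h_j+O(\Lambda)$, that is, $\nu\le2h_j+O(\Lambda)$. By (\ref{eq_nu}),
\[
h_{j-1}=h_j+\mu_j\le(2s+1)h_j+O(\Lambda),
\]
and $2s+1\le2N$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th_upper}]
If $c=0$, then $B_k$ is part of $E_k$, and Lemma \ref{le_basic} gives $\ell\le\Delta$. Hence $\sC=0$.

Suppose $\min(r,w)\ge v$. Then $N\ge2v$, so there are disjoint sets $P_0,P_1$ of size $v$. We use the standard impersonation argument. Fix messages $m_0\ne m_1$. In scenario $b\in\{0,1\}$ Alice holds $m_b$, while Eve reads $P_{1-b}$ and writes everywhere outside $P_b$. Eve runs a copy of Alice with message $m_{1-b}$. In Alice's rounds she puts the copy's symbols on $P_{1-b}$ and randomizes the components outside $P_0\cup P_1$. In Bob's rounds she randomizes everything outside $P_b$, and gives the copy Bob's symbols on $P_{1-b}$ and uniform symbols elsewhere. Bob's view has the same distribution in both scenarios. Thus $\delta\ge1/2$ and $\sC=0$.

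Now let the channel be feasible. Part (i) is immediate from Lemma \ref{le_main}.

For (iii), let $n=\lceil k/2\rceil$ be the number of Alice's rounds. We have $h_k\le\Delta\le\Lambda$, so iterating Lemma \ref{le_slow} gives $\ell=h_0\le(2N)^n(K+1)\Lambda$. Lemma \ref{le_main} then gives the claim with $\gamma=1/(K+1)$.

For (ii), change the last pair to a uniform pair with $|R_k|=r$, $|W_k|=w$ and $R_k\subseteq V_k$. This pair may exceed the bound $t$, but Lemma \ref{le_basic} still holds. Indeed, Eve's view does not depend on her writing in round $k$, and Bob's output does not depend on her reading. Hence (\ref{eq_sec}), (\ref{eq_master}) and $\sum\mu_i\le\ell$ hold with $s$ replaced by $v$ in round $k$. For $k=1$, (\ref{eq_sec}) gives $\ell-\Delta\le d_1(v)-d_1(r)\le(v-r)L$.

Let $k=3$, so that $\cA=\{1,3\}$. Lemma \ref{le_han}(a) and $v-r\le c$ give
\[
\Gamma_3\le\frac{v-r}{vc}\,d_3(v)-\frac{a_3(v)}{v}\le\frac{v-r}{vc}\,\mu_3 .
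\]
In round 1 we have $d'_1=d_1$ and $a_1'=a_1$, and secrecy gives $a_1(r)\ge d_1(r)-\Delta$. Since $r<v\le s$, concavity gives
\[
c\,a_1(v)\ge(s-v)a_1(r)+(v-r)a_1(s)\ge(s-v)(d_1(r)-\Delta)+(v-r)(d_1(s)-\mu_1).
\]
It follows that
\[
vc\,\Gamma_1\le r\,d_1(s)-s\,d_1(r)+(v-r)\mu_1+(s-v)\Delta\le(v-r)\mu_1+c\Delta .
\]
Now (\ref{eq_master}) yields $L\ge\ell\big(\frac1v+\frac1c-\frac{v-r}{vc}\big)-3\Delta=\frac{s}{vc}\,\ell-3\Delta$.
\end{IEEEproof}

\section{Protocol Construction}\label{sec_con}

Let the channel be feasible. The construction has three parts: a reduction of errors to erasures, a key transmission from Bob, and a schedule of retransmissions from Alice. To obtain perfect secrecy, the reduction must never blame an untouched component, and its outcome must reveal nothing about unread data.

\subsection{From Errors to Erasures}

\begin{lemma}\label{le_erase}
Let $q>x+3$ be prime. Either party can transmit packets $P_1,\dots,P_N\in\bF_q^x$, one on each component, using $x+3N+1$ field elements per component. The transmission takes one round if $r<v$ and three rounds otherwise. The receiver obtains $N$ packets and a set $D$ of rejected components. If $R,W$ are Eve's sets in the round that carries the packets, then:
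\begin{enumerate}
\item[(a)] Always $D\subseteq W$, and the packets outside $W$ are intact.
\item[(b)] With probability at least $1-N^2(x+2)/q$, all packets outside $D$ are intact.
\item[(c)] Eve's view, her errors and $D$ can be jointly and exactly simulated from adaptive access to the packets in $R$ alone.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The sender chooses independent uniform $\pi_{ij},\pi'_{ij},z_j\in\bF_q$ for $i,j\in[N]$, and sets
\[
f_{ij}(z)=\pi_{ij}+\pi'_{ij}z+\sum_{l=1}^xP_{i,l}\,z^{l+1}+z^{x+3},\qquad \eta_{ij}=f_{ij}(z_j).
\]
The \emph{data part} of component $i$ is $P_i$ together with $(\pi_{ij},\pi'_{ij})_{j}$. The \emph{check part} of component $j$ is $z_j$ together with $(\eta_{ij})_i$. If $r<v$, both parts are sent in one round. Otherwise the data parts are sent first, an empty round follows, and then the check parts are sent.

A tilde denotes a received value. Say that $j$ \emph{approves} $i$ if $\tilde f_{ij}(\tilde z_j)=\tilde\eta_{ij}$. The receiver rejects $i$ if it has fewer than $v$ approvals.

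(a) At least $v$ check parts are intact, and each of them approves every intact data part.

(b) Let $r<v$. Condition on the packets, all $\pi_{ij},\pi'_{ij}$, and Eve's coins and view. This fixes her errors and leaves $z_j$ uniform for each unread $j$. Suppose $P_i$ was altered, and let $e,e'$ be the errors in $z_j,\eta_{ij}$. Then $j$ approves $i$ only if $z_j$ is a root of
\[
\tilde f_{ij}(z+e)-f_{ij}(z)-e' .
\]
This polynomial has degree at most $x+2$. If $e\ne0$, its coefficient of $z^{x+2}$ is $(x+3)e\ne0$. If $e=0$, it is nonzero because $P_i$ was altered. So, except with the stated probability, every altered packet is approved by read components only. There are at most $r<v$ of these.

If $r\ge v$, feasibility gives $w<v$. The errors in the data parts are now independent of all the $z_j$. By the case $e=e'=0$, except with the stated probability, no intact check part approves an altered packet. At most $w<v$ check parts are not intact.

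(c) The simulator draws $z_j,\eta_{ij},\pi'_{ij}$ uniformly. When Eve reads data part $i$, it requests $P_i$ and solves $f_{ij}(z_j)=\eta_{ij}$ for the $\pi_{ij}$. This gives her view and her errors the correct distribution, and it determines all approvals of read packets.

For an unread $i$, the simulator knows $\tilde f_{ij}-f_{ij}$, and needs only $f_{ij}(\tilde z_j)$. If $\tilde z_j=z_j$, this value is $\eta_{ij}$. Otherwise it is $\eta_{ij}+\pi'_{ij}(\tilde z_j-z_j)$ plus terms that do not involve $\pi'_{ij}$. As $\pi'_{ij}$ has not been used, the value is fresh and uniform, and the simulator samples it.
\end{IEEEproof}

From now on, every transmission uses Lemma \ref{le_erase}. By (c), it suffices to prove secrecy against an adversary who sees only the packets that she reads, and who herself chooses the errors and the set $D\subseteq W$.

A party \emph{announces} a set by appending its indicator vector to every packet. If the copies on the components outside $D$ disagree, the receiver sends only zero packets from then on. Otherwise the common value is correct, since at least one of these copies is intact. Announcements will be sets of rejected components. Eve knows these sets, and she knows whether the copies disagree, so announcements leak nothing.

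\subsection{Key Transmission}

Bob sends $y$ uniform field elements on each component. Alice replaces the rejected packets by zeros, which gives a vector $G\in\bF_q^{Ny}$. She computes the \emph{mask} $QG$, where $Q$ is a Cauchy matrix with as many rows as she needs. In her next transmission she announces the rejected set. If no altered packet has been accepted, Bob can then compute the same mask.

\begin{lemma}\label{le_key}
Given Eve's view of the key transmission, any $cy$ entries of the mask are jointly uniform.
\end{lemma}

\begin{IEEEproof}
Given her view, at least $c$ components were neither read nor written. Their $cy$ elements are uniform and appear unchanged in $G$. Condition also on the other entries of $G$. The chosen entries of the mask are then an affine function of these $cy$ elements, whose matrix is a square submatrix of $Q$.
\end{IEEEproof}

\subsection{The Protocol}

Fix $n\ge2$ and put
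\[
\lambda_n=\frac rs+\frac cs\Big(\frac{t-r}{N}\Big)^{n-1}.
\]
The message is $m\in\bF_q^b$, where $b$ is a large multiple of $N^{n-1}vc$ and $q\ge b^2$ is prime. Give each of the $b$ positions an \emph{address} $(a_1,\dots,a_{n-1})\in[N]^{n-1}$, using all addresses equally often.

\begin{framed}
\noindent{\bf Protocol with $2n$ transmissions}
\begin{enumerate}
\item Bob makes a key transmission with $y=\lambda_nb/c$. Alice forms the ciphertext $m+QG\in\bF_q^b$. All its symbols are \emph{pending}.
\item For $j=1,\dots,n-1$:
\begin{itemize}
\item Alice sends each pending symbol on the component $a_j$ given by its address. She pads each packet with zeros to length $b\rho_w^{\,j-1}/N$.
\item Bob announces the rejected set $D_j$. A symbol stays pending exactly when $a_j\in D_j$.
\end{itemize}
\item Alice pads the pending symbols with zeros to length $b\rho_w^{\,n-1}$. She sends them as the coefficients of columns of dimension $v$, with entry $i$ of each column on component $i$.
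\item Bob interpolates these columns, assembles the ciphertext and subtracts the mask.
\end{enumerate}
\end{framed}

The symbols fit in the packets because $|D_j|\le w$ always holds.

\begin{lemma}[Secrecy]\label{le_secrecy}
The protocol has perfect secrecy.
\end{lemma}

\begin{IEEEproof}
Call a ciphertext symbol \emph{exposed} if Eve reads it in step 2, or if it is still pending in step 3. Give Eve all exposed symbols. Fix an execution, and let $R_j$ be her read set in Alice's $j$th transmission. Then $|R_j\cup D_j|\le t$ by Lemma \ref{le_erase}(a).

For a uniformly random address, let $p_j$ be the probability of eventual exposure of a symbol that is pending and unread before Alice's $j$th transmission. The coordinates of the address are independent, so $p_n=1$ and
\[
p_j=\frac{|R_j|+|D_j\setminus R_j|\,p_{j+1}}N\le\frac{|R_j|+(t-|R_j|)\,p_{j+1}}N\le\frac{r+(t-r)\,p_{j+1}}N .
\]
The last map has fixed point $r/s$, so $p_1\le\lambda_n$. Thus at most $\lambda_nb=cy$ symbols are exposed in every execution.

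Which symbol is exposed next depends only on Eve's coins and on what she has already seen. By Lemma \ref{le_key}, each newly exposed symbol is uniform given the earlier ones, whatever $m$ is. Her view therefore does not depend on $m$.
\end{IEEEproof}

\begin{lemma}[Reliability and Rate]\label{le_rate}
For fixed $N$ and $n$, as $b\to\infty$, the error probability tends to zero and the reciprocal of the rate tends to
\[
\frac1{R^*}+\frac{(\rho-\rho_r)^{n-1}}{1-\rho+\rho_r}.
\]
\end{lemma}

\begin{IEEEproof}
Packets have at most $b+N$ elements. By Lemma \ref{le_erase}(b), an altered packet is accepted with probability at most $2nN^2(b+N+2)/q\to0$. Otherwise Bob has the correct mask and every symbol that ceased to be pending. In step 3 he has at least $v$ correct entries of each column, so he recovers the rest.

Apart from $O(nN)$ elements for checks and announcements, each component carries
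\[
\sum_{j=1}^{n-1}\frac{b\rho_w^{\,j-1}}N+\frac{b\rho_w^{\,n-1}}v=\frac bv
\]
elements from Alice and $\lambda_nb/c$ from Bob. The formula follows from $r/(sc)=1/c-1/s$.
\end{IEEEproof}

Both parties run in time polynomial in $b$, $N$ and $\log q$.

\subsection{Secrecy Capacity}

\begin{theorem}\label{th_cap}
The secrecy capacity is $\sC=R^*$ if the channel is feasible, and $\sC=0$ otherwise. It is unchanged if perfect secrecy is required.
\end{theorem}

\begin{IEEEproof}
Combine Theorem \ref{th_upper} with Lemmas \ref{le_secrecy} and \ref{le_rate}, and let $n\to\infty$.
\end{IEEEproof}

\begin{theorem}\label{th_rounds}
\begin{enumerate}
\item[(i)] If $\rho_r+\rho_w<1$, then
\[
\sC_1=1-\rho_r-\rho_w,\qquad \sC_2=\sC_3=\frac{(1-\rho_w)(1-\rho)}{1-\rho+\rho_r}.
\]
If in addition $\rho=\rho_r+\rho_w$, then $\sC_1=\sC$. If instead $\rho=\rho_r$ and $\rho_w>0$, then $\sC_3<\sC_4=\sC$.
\item[(ii)] For a fixed feasible channel with $\rho_r<\rho<\rho_r+\rho_w$, we have $\sC_k<\sC$ for every $k$. The least $k$ with $\sC_k\ge\sC-\xi$ is $\Theta(\log(1/\xi))$ as $\xi\to0$.
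\end{enumerate}
The same statements hold if perfect secrecy is required.
\end{theorem}

\begin{IEEEproof}
(i) Here $r<v$, so the channel is feasible and each transmission takes one round. The upper bounds are Theorem \ref{th_upper}(ii).

With one round, Alice sends $x$ columns of dimension $v$. In each, the $r$ lowest coefficients are uniform and the others are message symbols. The rate tends to $(v-r)/N$, the value found in \cite{WS13}. With two rounds, Bob first makes a key transmission with $cy=rx$. All $v$ coefficients are now message symbols, and the $rx$ mask entries are added to the $r$ lowest coefficients of the columns. The rate tends to $vx/(N(x+y))=vc/(Ns)$. In both protocols any $r$ packets are jointly uniform, and any $v$ packets determine the columns.

If $t=r+w$, then $s=v$ and $R^*=c/N=\sC_1$. If $t=r$, then Lemma \ref{le_rate} with $n=2$ gives $\sC_4=R^*$. If also $w>0$, then $r>0$ and $v<s$, so $1/\sC_3-1/R^*=\frac{Nr}{c}(\frac1v-\frac1s)>0$.

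(ii) Theorem \ref{th_upper}(iii) gives the lower bound on $k$. For the upper bound, the protocol uses at most $6n$ rounds, and by Lemma \ref{le_rate} its gap to capacity is exponentially small in $n$.
\end{IEEEproof}

\section{Interactive AWTP Protocols and SMT}\label{sec_smt}

In SMT, Alice and Bob are joined by $N$ wires, and Eve reads and replaces the contents of $t$ of them. Replacing a symbol that she has read is the same as adding an error to it. So, as noted in \cite{WS13} for one round, a protocol for the restricted channel is an SMT protocol with a fixed alphabet in each round. Its \emph{transmission rate}, the number of bits sent per message bit, is the reciprocal of its rate.

\subsection{Mobile Adversaries}

\begin{corollary}
Let $1\le t<N/2$ and fix $k$. For long messages and $\epsilon,\delta\to0$, the optimal transmission rate of $k$-round SMT against a mobile adversary is
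\[
\frac N{N-2t}\ \ (k=1),\qquad \frac{N^2}{(N-t)^2}\ \ (k=2,3),\qquad \frac{N+t}{N-t}\ \ (k\ge4).
\]
These rates are achieved with $\epsilon=0$. They remain optimal if the wires may carry strings of unequal, adaptively chosen lengths, and the cost is the worst-case total number of bits sent.
\end{corollary}

\begin{IEEEproof}
Put $r=w=t$ in Theorems \ref{th_cap} and \ref{th_rounds}. For variable lengths, let Eve replace the contents of $W_i$ by empty strings. Redefine $x_i$ as the average over wires $j$ of $\bH(X_{i,j})$. The proofs of Theorem \ref{th_upper}(i) and (ii) use $x_i$ only through the fact that a random set of $u$ components has average entropy at most $ux_i$, and this still holds. If at most $L'$ bits are ever sent, then $N\sum_ix_i\le L'+kN\log(L'+1)$. So the limiting bounds are the same.
\end{IEEEproof}

\subsection{Static Adversaries}

Call Eve \emph{static} if the bounds $r$, $w$ and $t$ apply to the unions of her sets over all rounds. She may still choose these sets adaptively. We return to the fixed alphabets of Section \ref{sec_model}, and write $\sC^{\rm st}$ and $\sC_k^{\rm st}$ for the capacities.

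\begin{theorem}\label{th_static}
For the restricted channel with $0<\rho<1/2$, and every $n\ge1$,
\[
\sC^{\rm st}_{2n-1}=1-\rho-\frac\rho n,\qquad \sC^{\rm st}_{2n}=\frac{n(1-\rho)^2}{n(1-\rho)+\rho}.
\]
For every feasible channel, $\sC^{\rm st}=1-\rho$. All these rates are achieved with perfect secrecy.
\end{theorem}

\begin{IEEEproof}
\emph{Upper bound for the restricted channel.} We use the notation of Section \ref{sec_bound}, and note that $c=N-t>t$. Fix disjoint sets $S,S'$ of size $t$, and a round $j\in\cA$. Let Eve do nothing before round $j$, and randomize $S$ from round $j$ on.

The symbols sent on $S'$ in rounds $1,\dots,j$ are part of $B_j$. Their joint distribution with $M$ is the same as when Eve only reads $S'$. By secrecy and by counting the other symbols of $B_j$,
\[
\bI(M;B_j)\le\epsilon\ell+1+c\sum_{i<j}x_i+(c-t)x_j .
\]
Each later round of Alice adds at most $cx_i$ to this information, and by (\ref{eq_rect}) Bob's rounds add nothing. Put $\Psi=cL-\ell+\Delta$. Reliability now gives
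\begin{equation}\label{eq_static}
tx_j+c\sum_{i\in\cB,\ i>j}x_i\le\Psi\qquad(j\in\cA).
\end{equation}
If Eve randomizes $S$ in all rounds, we get $\ell-\Delta\le c\sum_{\cA}x_i$, that is, $c\sum_{\cB}x_i\le\Psi$.

With $2n$ rounds these inequalities give $L\le n\Psi/t+\Psi/c$. With $2n-1$ rounds Alice speaks first, and (\ref{eq_static}) for $j=1$ gives $x_1+\sum_{\cB}x_i\le\Psi/t$, because $c>t$. So in that case $L\le n\Psi/t$. Substituting these lower bounds on $\Psi$ in $\ell-\Delta=cL-\Psi$ gives the stated rates.

\emph{Protocol with $2n-1$ rounds.} Each of Alice's $n$ transmissions has $x$ columns, where $c$ divides $x$. After each but the last, Bob announces the rejected components, which are then \emph{dropped}. Alice sends zero packets on dropped components.

Consider a transmission before which $\sigma$ components have been dropped. Its \emph{backlog} consists of the packets that Alice sent, in her previous transmission, on the newly dropped components. Let the backlog have $p\le tx$ elements. She sends them as the coefficients of $p/c$ columns of dimension $c$. In each remaining column, the $t-\sigma$ lowest coefficients are fresh and uniform, and the others are message symbols. These columns have dimension $N-\sigma$, except in the last transmission, where they have dimension $c$.

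A transmission other than the last carries $cx-p$ message symbols. The last carries
\[
(c-t+\sigma)(x-p/c)\ge(c-t+\sigma)x-p .
\]
The backlogs sum to $\sigma x$, for the final value of $\sigma$. So there is always room for $(nc-t)x$ message symbols, and any spare room is filled with zeros. As $x\to\infty$ the rate tends to $(nc-t)/(nN)$.

Suppose no altered packet is accepted. Bob decodes the last transmission from $c$ components that were neither dropped nor rejected. Its backlog completes the previous transmission, and he continues backwards in this way.

For secrecy, give Eve the packets on all components that she touches in each transmission. She has written to every dropped component, so at most $t-\sigma$ of these packets lie on components that are not dropped. Their entries in the message columns are fresh and uniform. The backlog columns are functions of what she has already been given.

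\emph{Protocol with $2n$ rounds.} Bob starts with a key transmission with $cy=tx$. In Alice's first transmission, the $tx$ uniform coefficients are replaced by further message symbols plus the mask. By Lemma \ref{le_key} they are still uniform given Eve's view. The rate tends to $nc/(N(n+t/c))$, as claimed.

\emph{General feasible channels.} Let Eve use the same pair, with $|R\cup W|=t$, in every round. Lemma \ref{le_basic} gives $\ell-\Delta\le\bH(B_k|E_k)\le cL$, so $\sC^{\rm st}\le1-\rho$. For the matching protocol, each of Alice's $n$ transmissions sends a block of $cx$ message symbols in columns of dimension $N-\sigma$, as above but with no backlog. Whenever a new component is dropped, she repeats the block with fresh randomness. Secrecy holds as before. At most $w$ transmissions are wasted, so the rate tends to $(n-w)c/(nN)$, which approaches $1-\rho$.
\end{IEEEproof}

\section{Concluding Remarks}\label{sec_end}

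We determined the large-alphabet secrecy capacity of the interactive AWTP channel. On a feasible channel with $\rho<\rho_r+\rho_w$, it is strictly below $1-\rho$. The latter rate is attainable for agreeing on a key (Lemma \ref{le_key}), and for sending a message against a static adversary. For SMT with $N=2t+1$ wires and many rounds, mobility raises the cost from just under two bits per message bit to just under three.

Two questions about rounds remain. The first is the exact value of $\sC_k$ for $k\ge4$ when $\rho_r<\rho<\rho_r+\rho_w$, and whether Shannon inequalities alone can show that $\sC_k<\sC$. The second is the exact $k$-round cost against a static adversary when the lengths of the transmissions may adapt to the attack.

\end{document}
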